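# Limit laws for the surrogate density and the functional mode in infinite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a surrogate density for functional data, and the modes derived from them, have been studied under the assumption that the small ball probability factorises. We describe their behaviour without this assumption. We use the box kernel, and we allow any law on an infinite-dimensional separable Banach space having a Lipschitz log-density with respect to a Gaussian measure of full support. At a typical curve, the logarithm of the small ball probability is asymptotically normal, has diverging variance, and is asymptotically independent of the curve. Under the usual conditions on the smoothing parameter, strengthened by a logarithmic factor, the estimated mode behaves like a draw from a tempered version of the law. It is consistent if and only if the temperature tends to zero. The $k$-nearest neighbour mode is consistent when $k=n^{1-o(1)}$ and $k/n\to0$. Under a regularity condition satisfied by fractional Brownian motion, the requirement $k=n^{1-o(1)}$ is also necessary. For Brownian motion $W$ in $L^2$ and $k\sim\sqrt n$, the estimated mode converges in law to $(2^{1/3}-1)W$.

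**Keywords:** functional data; functional mode; kernel estimators; $k$-nearest neighbour method; small ball probability; tempering

**AMS Subject Classifications:** 62G07; 62G20; 60G15

## 1. Introduction

Samples of curves are now common in applied statistics; see Ramsay and Silverman (2005) and, for nonparametric methods, Ferraty and Vieu (2006). Since function spaces carry no Lebesgue measure, densities are replaced by small ball probabilities. Gasser, Hall, and Presnell (1998) defined a functional mode in this way, and Dabo-Niang, Ferraty, and Vieu (2007) used modal curves for classification.

Ferraty, Kudraszow, and Vieu (2012) assume that
$$P(X\in B(\chi,h))\sim f(\chi)\phi(h)\qquad\text{as }h\to0.\tag{1}$$
They construct kernel and $k$-nearest neighbour (kNN) estimators of the surrogate density $f$, and they propose to estimate the mode by the sample curve with the largest estimate. In finite dimension such modes are consistent for a wide range of smoothing parameters (Abraham, Biau, and Cadre 2003; Dasgupta and Kpotufe 2014).

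For Brownian motion, (1) holds at smooth centres, but the observed curves are not smooth. Azaïs and Fort (2013) showed that a related hypothesis forces finite dimension. Delaigle and Hall (2010) and Bongiorno and Goia (2017) obtained approximate factorisations in Hilbert space from principal components. The closest work on random centres is by Dereich and Lifshits (2005), who proved a law of large numbers for the logarithm of Gaussian small ball probabilities under a doubling condition. To our knowledge, none of this work tells what the estimators converge to when they are evaluated at the curves of a Gaussian sample.

We answer this question for Gaussian laws and their Lipschitz perturbations, in any norm, with the box kernel. The limit theorems need no condition on eigenvalues or on the small ball function. At a typical curve, the estimated surrogate density is lognormal noise (Theorem 3.1). The curve with the largest estimate is nevertheless informative: it follows a tempered law, formally proportional to $f^{\beta}$, where $\beta$ is set by the smoothing parameter (Theorems 3.3 and 4.1). This gives an exact criterion for consistency. For Brownian motion and a class of diffusions, the criterion excludes every choice $k\sim n^\kappa$ with $0<\kappa<1$.

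Section 2 describes the model. Sections 3 and 4 treat the kernel and kNN estimators, and Section 5 derives explicit consistency conditions. Section 6 computes the limit for Brownian motion. The technical lemmas are proved in Appendix 1.

## 2. The model

Let $X,X_1,\dots,X_n$ be independent with law $\nu$ on an infinite-dimensional separable Banach space $(\mathcal F,\|\cdot\|)$. Balls are closed, and we put
$$\varphi_\chi(h)=\nu(B(\chi,h)),\qquad \phi(h)=E\varphi_X(h).$$
We make two assumptions.

- **(H1)** $\gamma$ is a centred Gaussian measure with support $\mathcal F$.
- **(H2)** $\nu(dx)=e^{F(x)}\gamma(dx)$, where $F$ is $L$-Lipschitz.

Let $W$ have law $\gamma$, let $Q:\mathcal F^*\to\mathcal F$ be its covariance operator, and let $(\mathcal H,|\cdot|)$ be its Cameron–Martin space. The Onsager–Machlup functional is $I(x)=\frac12|x|^2-F(x)$, with $I=\infty$ outside $\mathcal H$. At centres in $\mathcal H$, the surrogate density is proportional to $e^{-I}$ (see Dashti, Law, Stuart, and Voss 2013).

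The sublevel sets of $I$ are compact, so the set $\mathcal M$ of *modes*, where $I$ attains its minimum $I^*$, is compact and non-empty. An estimator is *consistent* if its distance to $\mathcal M$ tends to zero in probability.

For $\beta>0$, let $\gamma_\beta$ be the law of $W/\sqrt\beta$. The *tempered law* at temperature $1/\beta$ is
$$\nu_\beta(dx)=c_\beta^{-1}e^{\beta F(x)}\gamma_\beta(dx),\qquad c_\beta=\int e^{\beta F}d\gamma_\beta .$$
In finite dimension, its density would be proportional to the power $\beta$ of the density of $\nu$.

*Remark 2.1.* The model contains the diffusion $dX_t=b(X_t)dt+dW_t$, $X_0=0$, in the uniform norm on $[0,1]$, when $b,b',b''$ are bounded. Indeed, Girsanov's and Itô's formulas give $F(x)=\int_0^{x(1)}b-\frac12\int_0^1(b^2+b')(x(t))\,dt$.

We use Fernique's theorem and the following facts (Bogachev 1998; Ledoux and Talagrand 1991). Here $\Phi$ is the standard normal distribution function.

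- **(G1)** The measure $\gamma$ is log-concave. For $u\in\mathcal H$, $\gamma(A+u)=\int_Ae^{-\hat u-|u|^2/2}d\gamma$, where $\hat u$ is Gaussian, and $\hat u=\ell$ if $u=Q\ell$.
- **(G2)** For closed $A$, $\gamma(A+\{|u|\le r\})\ge\Phi(\Phi^{-1}(\gamma(A))+r)$.
- **(G3)** Let $p=\sup_{\ell\in T}\ell$ be a continuous seminorm with $Ep(W)\le m$ and $\operatorname{Var}\ell(W)\le s^2$ on $T$. Then $\gamma(p>m+a)\le e^{-a^2/2s^2}$. Moreover, $T$ has an $\varepsilon$-net in $L^2(\gamma)$ with at most $\exp(C_1m^2/\varepsilon^2)$ elements, where $C_1$ is absolute.
- **(G4)** For every centred Gaussian measure, closed symmetric convex sets satisfy $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ (Royen 2014). Equivalently, $\gamma(A\setminus B)\le\gamma(A)\gamma(B^c)$.

The main objects are
$$V_h(x)=-\log\gamma(B(x,h)),\qquad\psi(h)=V_h(0),\qquad G_h(v)=\gamma(V_h\le v).$$
For $v>\psi(h)$, the *slope* $\theta_h(v)$ is the right derivative of $\log G_h$ at $v$.

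We say that *$d$ directions are resolved at radius $h$* if some $\ell_1,\dots,\ell_d\in\mathcal F^*$, orthonormal in $L^2(\gamma)$, satisfy $\sum_i\ell_i(x)^2\le d\|x\|^2/(2h^2)$ for all $x$. For each fixed $d$, this holds when $h$ is small.

Finally, fix an orthonormal basis $e_i=Q\ell_i$ of $\mathcal H$ such that the $\ell_i$ separate the points of $\mathcal F$. Put
$$P_dx=\sum_{i\le d}\ell_i(x)e_i,\qquad U=P_dW,\qquad Z=W-U,\qquad R_h(v)=P(V_h(Z)\le v).$$
The vectors $U$ and $Z$ are independent, and $E\|Z\|\to0$ as $d\to\infty$.

**Lemma 2.2.** *Under* (H1) *and* (H2), *the following hold.*

(a) *$V_h$ is even, convex and continuous, and it is convex in $h$. We have $V_h\ge\psi(h)$, and $V_h\le\psi(h-r)$ on $B(0,r)$ for $r<h$. Also,*
$$|\log\varphi_x(h)+V_h(x)-F(x)|\le Lh.\tag{2}$$

(b) *For $u\in\mathcal H$, $0\le\partial_u^2V_h\le|u|^2$ and $(\partial_uV_h)^2\le2(V_h-\psi(h))|u|^2$. If $d$ directions are resolved at radius $h$, the corresponding second derivatives have sum at least $d/2$.*

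(c) *$G_h(v)$ is continuous in each variable and log-concave in $v$. For all $t$,*
$$G_h(v+t)\le G_h(v)e^{\theta_h(v)t},\qquad \theta_h(v)\ge-\Phi^{-1}(G_h(v))/\sqrt{2v}.\tag{3}$$

(d) *If $u=P_dx$ and $z=x-u$, then*
$$\big|V_h(x)-V_h(z)-\tfrac12|u|^2\big|\le C_dh|u|.\tag{4}$$
*For fixed $d$ and $\delta>0$, all small $h$ and all $v$,*
$$G_h(v-\delta)\le R_h(v)\le C_{d,\delta}\,G_h(v+\delta).\tag{5}$$

## 3. Kernel estimator

Let $N(\chi,h)=\#\{j:\|X_j-\chi\|\le h\}$, and let $\hat\phi(h)$ be the proportion of pairs $i\ne j$ with $\|X_i-X_j\|\le h$. With the box kernel, the estimator of Ferraty et al. (2012) is
$$\hat f(\chi)=\frac{N(\chi,h_n)/n}{\hat\phi(h_n)}.$$
We begin with its value at a typical curve. Let $m(h)$ and $\sigma^2(h)$ be the mean and variance of $V_h(W)$, and let $\xi$ be standard normal and independent of $X$.

**Theorem 3.1.** *Assume* (H1) *and* (H2).

(i) *We have $\sigma(h)\to\infty$ as $h\to0$. The total variation distance between $(V_h(W)-m(h))/\sigma(h)$ and $\xi$ is at most $5/\sigma(h)$.*

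(ii) *As $h\to0$,*
$$\Big(X,\ \frac{\log\varphi_X(h)+m(h)}{\sigma(h)}\Big)\Longrightarrow(X,\xi).$$
*The second coordinate also converges to $\xi$ conditionally on $X\in A$, for every $A$ with $\nu(A)>0$.*

(iii) *If $h_n\to0$ and $n\varphi_X(h_n)\to\infty$ in probability, then* (ii) *holds with $\hat f(X)\phi(h_n)$ in place of $\varphi_X(h)$.*

In particular, (1) cannot hold with $0<f<\infty$ on a set of positive probability. The proof rests on the next lemma.

**Lemma 3.2.** *Let $f\in C^2(\mathbb R^N)$ satisfy $\|\nabla^2f\|_{\rm op}\le1$. Let $g$ be standard Gaussian, and suppose that $\sigma^2=\operatorname{Var}f(g)>0$. Then $(f(g)-Ef(g))/\sigma$ is within $5/\sigma$ of $\xi$ in total variation.*

This is a variant of the second-order Poincaré inequality of Chatterjee (2009). His bound contains a moment of $|\nabla f|$, which may be much larger than $\sigma$.

*Proof of Theorem 3.1.* By Lemma 2.2(b), $\sqrt{2V_h}$ is 1-Lipschitz along $\mathcal H$, so $V_h(W)$ has all moments by (G2). Its conditional expectations given $P_NW$ satisfy the hypothesis of Lemma 3.2 and converge in $L^2$. Total variation is lower semicontinuous, so the bound passes to the limit.

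If $d$ directions are resolved, Bessel's inequality for the variables $(\ell_i(W)^2-1)/\sqrt2$ and Gaussian integration by parts give
$$\sigma^2(h)\ge\tfrac12\sum_{i\le d}\big(E\,\partial_i^2V_h(W)\big)^2\ge d/8.$$
This proves (i).

By (4), $(V_h(W)-V_h(Z))/\sigma(h)\to0$ in probability, and $Z$ is independent of $U$. Hence, for bounded continuous $\Psi$,
$$E\Big[g(W)\,\Psi\Big(\frac{V_h(W)-m(h)}{\sigma(h)}\Big)\Big]\to Eg(W)\,E\Psi(\xi)$$
whenever $g$ is a bounded function of some $P_dW$. By density, this holds for all $g\in L^1(\gamma)$. Taking $g$ to be $e^F$ times a bounded function and using (2) gives (ii).

For (iii), the conditional relative variance of $N(X,h_n)$ is at most $1/(n\varphi_X(h_n))$. The relative variance of the U-statistic $\hat\phi(h_n)$ is at most $2/(n\phi(h_n))$. Both tend to zero. ∎

We now turn to the mode $\hat\chi_{\rm mod}$, a maximiser of $\hat f$ over $\{X_1,\dots,X_n\}$. Ties may be broken in any way. We assume:

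- **(H3)** $h_n\to0$ and $n\phi(h_n)/\log n\to\infty$.

Define $v_n$ and $\theta_n$ by
$$nG_{h_n}(v_n)=1,\qquad\theta_n=\theta_{h_n}(v_n).\tag{6}$$

**Theorem 3.3.** *Under* (H1)–(H3), *$\liminf\theta_n\ge1$, and the following hold along any subsequence.*

(i) *If $\theta_n\to\theta<\infty$, the law of $\hat\chi_{\rm mod}$ converges weakly on $\mathcal F$ to $\nu_{1+\theta}$.*

(ii) *If $\theta_n\to\infty$, then $\hat\chi_{\rm mod}$ is consistent.*

*Hence $\hat\chi_{\rm mod}$ is consistent if and only if $\theta_n\to\infty$.*

The proof needs two lemmas on the level sets of the small ball probability. The first is a conditional limit theorem in the spirit of Diaconis and Freedman (1988). Unlike the sums considered there, $V_h$ has no known decomposition into independent terms for a general norm.

**Lemma 3.4.** *Let $h_n\to0$ and $\theta_{h_n}(v_n)\to\theta<\infty$, where $v_n>\psi(h_n)$ is arbitrary. Then, for every real $t$,*
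$$\frac{G_{h_n}(v_n+t)}{G_{h_n}(v_n)}\to e^{\theta t},\qquad\theta_{h_n}(v_n+t)\to\theta,$$
*and, weakly as finite measures,*
$$\frac{\nu(\,\cdot\,\cap\{V_{h_n}-F\le v_n+t\})}{G_{h_n}(v_n)}\Longrightarrow e^{\theta t}c_{1+\theta}\,\nu_{1+\theta}.\tag{7}$$

**Lemma 3.5.** *For every $\delta>0$ there is $c>0$ with the following property. If $h_n\to0$, $nG_{h_n}(v_n)=1$ and $\theta_{h_n}(v_n)\to\infty$, then*
$$n\,\nu\big(V_{h_n}-F\le v_n+I^*+c/2\big)\to\infty,$$
$$n\,\nu\big(V_{h_n}-F\le v_n+I^*+2c,\ \operatorname{dist}(\cdot,\mathcal M)\ge\delta\big)\to0.$$

*Proof of Theorem 3.3.* Put $S(h,w)=\{i:N(X_i,h)\ge ne^{-w}\}$. Whenever $S(h_n,w)$ is non-empty, it contains the index of $\hat\chi_{\rm mod}$.

Suppose that $h\to0$ and $ne^{-w}/\log n\to\infty$, and fix $\eta>0$. Conditionally on $X_i$, the count $N(X_i,h)-1$ is binomial. By (2), Chernoff's inequality and a union bound, with probability tending to one,
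$$\{i:(V_h-F)(X_i)\le w-\eta\}\subset S(h,w)\subset\{i:(V_h-F)(X_i)\le w+\eta\}.\tag{8}$$

We check that (8) applies at levels $w=v_n+O(1)$. For an independent copy $W'$ of $W$, the vectors $W+W'$ and $W-W'$ are independent. Therefore
$$\phi(h)=e^{O(h)}\,Ee^{2F(W/\sqrt2)}\,Ee^{-V_h(W)}.$$
Since $Ee^{-V_{h_n}(W)}\le1/n+e^{-v_n}$, (H3) gives $ne^{-v_n}/\log n\to\infty$. In particular, $v_n\le\log n$ eventually. By (3),
$$\theta_n\ge(1-o(1))\sqrt{\log n/v_n},\tag{9}$$
so $\liminf\theta_n\ge1$.

(i) Put $\beta=1+\theta$ and $A_n(t)=\{V_{h_n}-F\le v_n+t/\theta\}$. These sets increase with $t$, and (7) gives
$$n\,\nu(\,\cdot\,\cap A_n(t))\Longrightarrow e^tc_\beta\nu_\beta.\tag{10}$$
By (7), the expected number of curves within $\eta$ of the level defining $A_n(t)$ has upper limit $O(\eta)$. So, by (8), for each fixed $t$ the set $S(h_n,v_n+t/\theta)$ equals $\{i:X_i\in A_n(t)\}$ with probability tending to one.

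Take a grid $t_0<\dots<t_J$ of mesh $1/M$ from $-M$ to $M$. Consider the layers $A_n(t_0)$ and $A_n(t_j)\setminus A_n(t_{j-1})$. By (10), their occupation numbers converge to independent Poisson variables. Given these numbers, the curves in each layer have laws converging to $\nu_\beta$.

Write $\Lambda_j=c_\beta e^{t_j}$. The limiting probability that all layers are empty, or that the first occupied layer contains more than one curve, is at most
$$e^{-\Lambda_J}+\Lambda_0^2+\sum_{j\ge1}e^{-\Lambda_{j-1}}(\Lambda_j-\Lambda_{j-1})^2.$$
This tends to zero as $M\to\infty$. Outside this event and an event of vanishing probability, the single curve in the first occupied layer is $\hat\chi_{\rm mod}$. This proves (i).

(ii) Given $\delta$, take $c$ from Lemma 3.5. Apply (8) with $w=v_n+I^*+c$ and $\eta=c/2$. With probability tending to one, $S(h_n,w)$ is non-empty and all its curves are within $\delta$ of $\mathcal M$.

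Finally, $\nu_\beta$ has full support and $\mathcal M$ is compact. So (i) rules out consistency whenever $\theta_n$ has a bounded subsequence. ∎

## 4. *k*NN kernel estimator

Let $H_{n,k}(\chi)=\min\{h:N(\chi,h)\ge k\}$. With the box kernel,
$$\hat f_{kNN}(\chi)=\frac{k/n}{\hat\phi(H_{n,k}(\chi))}.$$
The function $\hat\phi$ jumps at each pairwise distance. Hence the sample maximiser $\hat\chi_{kNN}$ of $\hat f_{kNN}$ is a curve with the smallest radius $H_{n,k}(X_i)$. We assume:

- **(H4)** $k=k_n$ satisfies $k/\log n\to\infty$ and $k/n\to0$.

This time we set $v_n=\log(n/k)$ and let (6) define $h_n$ and $\theta_n$. A solution exists because $h\mapsto G_h(v_n)$ is continuous and increases from 0 to 1. Also $h_n\to0$, because $G_h(v_n)\to1$ for each fixed $h$.

**Theorem 4.1.** *Under* (H1), (H2) *and* (H4), *all conclusions of Theorem 3.3 hold for $\hat\chi_{kNN}$.*

The radius now varies instead of the level, so we need one more lemma.

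**Lemma 4.2.** *Suppose that $h_n,h_n'\to0$, that $\theta_{h_n}(v_n)\to\theta<\infty$, and that $G_{h_n'}(v_n)/G_{h_n}(v_n)$ stays in a compact subset of $(0,\infty)$. Then $\theta_{h_n'}(v_n)\to\theta$.*

*Proof of Theorem 4.1.* For any $h$, if $S(h,v_n)$ is non-empty, it contains the index of $\hat\chi_{kNN}$. Since $ne^{-v_n}=k$, both (8) and (9) apply.

Suppose that $\theta_n\to\theta<\infty$. Choose $h_n(t)$ with $nG_{h_n(t)}(v_n)=e^t$; then $h_n(t)\to0$. Put $A_n(t)=\{V_{h_n(t)}-F\le v_n\}$. These sets increase with $t$, and Lemmas 4.2 and 3.4 give (10). The rest of the proof of Theorem 3.3(i) applies to the sets $S(h_n(t),v_n)$.

Suppose that $\theta_n\to\infty$. Given $\delta$, take $c$ from Lemma 3.5 and put $v_n'=v_n-I^*-c$. Choose $h_n'$ with $nG_{h_n'}(v_n')=1$; then $h_n'\to0$.

We claim that $\theta_{h_n'}(v_n')\to\infty$. Otherwise it has a finite limit along a subsequence. By Lemma 3.4, $\theta_{h_n'}(v_n)$ has the same limit, and $nG_{h_n'}(v_n)$ has a finite positive limit. Lemma 4.2 then contradicts $\theta_n\to\infty$.

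Lemma 3.5 for $(h_n',v_n')$, together with (8) for $S(h_n',v_n)$, now gives consistency. ∎

## 5. Some important corollaries

The first corollary needs no regularity of $\gamma$.

**Corollary 5.1.** *Assume* (H1) *and* (H2). *Under* (H3), *$\hat\chi_{\rm mod}$ is consistent if $\psi(h_n/2)/\log n\to0$. Under* (H4), *$\hat\chi_{kNN}$ is consistent if $\log k/\log n\to1$.*

*Proof.* By (9), it suffices to show that $v_n=o(\log n)$. For the kNN estimator, this is the hypothesis. For the kernel estimator, Lemma 2.2(a) gives $G_h(\psi(h/2))\ge e^{-\psi(h/2)}$. By (6), it follows that
$$\psi(h_n/2)\ge\min(v_n,\log n).\tag{11}$$
The hypothesis then gives $v_n=o(\log n)$. ∎

For the converse we assume:

- **(H5)** There is $C$ such that, for all small $h$, $\psi(h/2)\le C\psi(h)$ and some $d\ge\psi(h)/C$ directions are resolved at radius $h$.

*Remark 5.2.* Suppose that $\|\cdot\|$ dominates the $L^2[0,1]$ norm, that the covariance eigenvalues satisfy $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and that $\psi(h)\asymp h^{-2/(\alpha-1)}$. The first $d$ standardised principal components are resolved when $d\lambda_d\ge2h^2$, so (H5) holds. This covers polynomially decaying spectra in $L^2$. It also covers fractional Brownian motion in $L^p$, $2\le p<\infty$, and in the uniform norm (Li and Shao 2001; Bronski 2003).

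**Lemma 5.3.** *Under* (H5), *if $h_n\to0$, if* (6) *holds and if $\log n=O(\psi(h_n))$, then $\theta_n$ is bounded.*

**Corollary 5.4.** *Assume* (H1), (H2) *and* (H5).

(i) *Under* (H3), *$\hat\chi_{\rm mod}$ is consistent if and only if $\psi(h_n)/\log n\to0$.*

(ii) *Under* (H4), *$\hat\chi_{kNN}$ is consistent if and only if $\log k/\log n\to1$.*

*Proof.* Sufficiency follows from Corollary 5.1 and the doubling condition in (H5). Conversely, consistency implies $\theta_n\to\infty$. Lemma 5.3, applied to subsequences, then gives $\psi(h_n)=o(\log n)$. By (H5) and (11), $v_n=o(\log n)$, which in case (ii) means $\log k/\log n\to1$. ∎

For the diffusions of Remark 2.1, the kernel mode is therefore consistent under (H3) exactly when $h_n^2\log n\to\infty$.

## 6. Computing the temperature for Brownian motion

**Proposition 6.1.** *Let $\gamma$ be Wiener measure on $L^2[0,1]$. Assume* (H2) *and* (H4), *with $\log k/\log n\to\kappa\in[0,1)$. Then the law of $\hat\chi_{kNN}$ converges to $\nu_{b^2}$, where $b>1$ is the unique solution of*
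$$\frac{b^2+b+1}{(b+1)(b-1)^2}=1-\kappa.\tag{12}$$

For Brownian data, the limit is $W/b$. We have $b=1+\sqrt3$ when $\kappa=0$, and $1/b=2^{1/3}-1$ when $\kappa=1/2$.

*Proof.* We first show that, for $\theta>0$ and $b=\sqrt{1+\theta}$,
$$h^2\log Ee^{-\theta V_h(W)}\to-J(\theta),\qquad J(\theta)=\frac{(b-1)(b+2)^2}{8(b+1)}.\tag{13}$$

Put $A_s(x)=-\log Ee^{-s\|W-x\|^2/2}$. If $x$ has standardised principal components $x_j$, then
$$A_s(x)=\tfrac12\sum_j\log(1+s\lambda_j)+\tfrac12\sum_j\frac{s\lambda_j}{1+s\lambda_j}x_j^2 .$$
Since $\prod_j(1+s\lambda_j)=\cosh\sqrt s$,
$$\Lambda(s):=\log Ee^{-\theta A_s(W)}=-\tfrac{\theta-1}2\log\cosh\sqrt s-\tfrac12\log\cosh(b\sqrt s).$$
Take $\sqrt s=(\theta-1+b)/(2\theta h^2)$. Then $\Lambda(s)+\theta sh^2/2=-J(\theta)/h^2+O(1)$. Markov's inequality gives $V_h\ge A_s-sh^2/2$, and hence the upper bound in (13).

For the lower bound, draw $x$ from the law proportional to $e^{-\theta A_s}\gamma$. Then draw $y$ from the law proportional to $e^{-s\|y-x\|^2/2}\gamma(dy)$. The principal components of $y-x$ are independent centred Gaussians with variances at most $2/s$. Thus $\|y-x\|^2$ has mean $-2\Lambda'(s)/\theta\sim h^2$ and variance $O(h^6)$.

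Fix $\delta>0$. With probability tending to one, $x$ is such that $|\|y-x\|^2-h^2|\le\delta h^2$ has conditional probability at least $1/2$. For such $x$,
$$\gamma\big(B(x,h\sqrt{1+\delta})\big)\ge\tfrac12e^{-A_s(x)+s(1-\delta)h^2/2}.$$
Raising to the power $\theta$, integrating and letting $\delta\to0$ proves (13).

Now $\psi(h)\asymp h^{-2}$, so (11) shows that $h_n^2\log n$ is bounded. By Lemma 5.3, so is $\theta_n$. Pass to a subsequence along which $\theta_n\to\theta\ge1$ and $h_n^2\log n\to q$. Then $h_n^2v_n\to(1-\kappa)q$.

For every $\tau>0$, we have $Ee^{-\tau V_{h_n}(W)}\ge e^{-\tau v_n}/n$. Therefore $J(\tau)\le q+\tau(1-\kappa)q$. On the other hand, (3) gives
$$Ee^{-\theta_nV_{h_n}(W)}=\theta_n\int_0^\infty e^{-\theta_nv}G_{h_n}(v)\,dv\le\theta_nh_n^{-3}\frac{e^{-\theta_nv_n}}n+e^{-\theta_nh_n^{-3}}.$$
The convergence in (13) is locally uniform by monotonicity, so equality holds at $\tau=\theta$. The line is thus tangent to $J$ at $\theta$, and
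$$(1-\kappa)q=J'(\theta)=\frac{(b+2)(b^2+b+1)}{8b(b+1)^2},\qquad q=J(\theta)-\theta J'(\theta)=\frac{(b-1)^2(b+2)}{8b(b+1)}.$$
Dividing gives (12), whose left side decreases strictly from $\infty$ to 0. So $\theta_n\to b^2-1$, and Theorem 4.1 applies. ∎

## 7. Conclusions

For the laws considered here, the estimated surrogate density of a typical curve is asymptotically unrelated to that curve. The estimated mode still has a precise meaning: it samples a tempered law, whose temperature is determined by the smoothing parameter. Under (H5), reaching the true mode requires $n^{1-o(1)}$ neighbours, far more than in finite dimension. We have treated only the box kernel and have not obtained rates in the consistent regime. Data-driven choices of $k$ that respect the criterion remain to be studied.

## Appendix 1. Proofs of technical lemmas

### A.1. Proof of Lemma 2.2

(a) Log-concavity makes $V_h(x)$ jointly convex in $(x,h)$. It is even in $x$, so its minimum is at 0. It is finite and locally bounded because $\gamma$ has full support, so it is continuous. If $\|x\|\le r$, then $B(0,h-r)\subset B(x,h)$. Inequality (2) follows from (H2).

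(b) By (G1),
$$V_h(x+u)=\tfrac12|u|^2-\log\int_{B(x,h)}e^{-\hat u}d\gamma .$$
So $V_h$ is real analytic on lines with direction in $\mathcal H$, and
$$\partial_u^2V_h(x)=|u|^2-\operatorname{Var}\big(\hat u(W)\mid W\in B(x,h)\big).$$
Together with convexity, this gives the bounds on $\partial_u^2V_h$. For resolved directions, the conditional variances have sum at most $\sup_{\|y\|\le h}\sum_i\ell_i(y)^2\le d/2$. The gradient bound follows by optimising over $t$ in
$$\psi(h)\le V_h(x-tu)\le V_h(x)-t\,\partial_uV_h(x)+\tfrac12t^2|u|^2 .$$

For $u=Q\ell$, the first formula also gives
$$\big|V_h(x+u)-V_h(x)-\ell(x)-\tfrac12|u|^2\big|\le h\|\ell\|.\tag{A1}$$

(c) On a line with direction $Q\ell\neq0$, $V_h$ is analytic and, by (A1), non-constant. Its level sets are therefore $\gamma$-null, which gives the continuity of $G_h(v)$. Log-concavity of $G_h$ follows from that of $\gamma$ and the convexity of $V_h$. The first part of (3) is the tangent line inequality.

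By (b), $\sqrt{2V_h}$ is 1-Lipschitz along $\mathcal H$. With $a=\Phi^{-1}(G_h(v))$, (G2) gives $G_h(v+r\sqrt{2v}+r^2/2)\ge\Phi(a+r)$. Taking logarithmic derivatives at $r=0$ yields $\theta_h(v)\sqrt{2v}\ge\Phi'(a)/\Phi(a)\ge-a$.

(d) Apply (A1) at $z$ with $\ell=\sum_{i\le d}\ell_i(x)\ell_i$, which vanishes at $z$. This proves (4). It implies $V_h(z)\le V_h(x)+C_d^2h^2/2$, which gives the first part of (5). For small $h$, it also implies $G_h(v+\delta)\ge P(|U|^2\le\delta)R_h(v)$. ∎

### A.2. Proof of Lemma 3.2

Write $g=B_1$ for a Brownian motion $B$, and put $a_t=E[\nabla f(B_1)\mid B_t]$. Then
$$f(B_1)-Ef(B_1)=\int_0^1a_t\cdot dB_t,\qquad\int_0^1E|a_t|^2dt=\sigma^2 .$$
Moreover, $a_t$ is a 1-Lipschitz function of $B_t$, and $da_t=M_t\,dB_t$ with $\|M_t\|_{\rm op}\le1$.

For smooth $\Psi$ with bounded derivative, the Clark–Ocone formula gives $E[(f-Ef)\Psi(f)]=E[T\Psi'(f)]$, where
$$T=\int_0^1a_t\cdot a_1\,dt=\int_0^1|a_t|^2dt+\int_0^1\Big(\int_0^sa_t\,dt\Big)\cdot M_s\,dB_s .$$
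In particular, $ET=\sigma^2$.

The Gaussian Poincaré inequality gives $\operatorname{Var}|a_t|^2\le4tE|a_t|^2$. So the first term of $T$ has standard deviation at most
$$\int_0^12\sqrt{t\,E|a_t|^2}\,dt\le\sqrt2\,\sigma .$$
The second term has variance at most $\int_0^1s\sigma^2ds=\sigma^2/2$. Stein's method bounds the total variation distance by $2E|1-T/\sigma^2|$ (Nourdin and Peccati 2012, chaps. 3 and 5). This is at most $3\sqrt2/\sigma$. ∎

### A.3. Proof of Lemma 3.4

Take $d=2j$, and put
$$g_n(t)=\frac{G_{h_n}(v_n+t)}{G_{h_n}(v_n)},\qquad r_n(t)=\frac{R_{h_n}(v_n+t)}{G_{h_n}(v_n)}.$$
These functions are nondecreasing, and they are locally bounded uniformly in $n$ by (3) and (5). By Helly's theorem, any subsequence has a further subsequence along which $g_n\to g$ and, for every even $d$, $r_n\to r$ pointwise. The limit $g$ is log-concave, with $g(0)=1$ and $g(t)\le e^{\theta t}$.

Let $\Psi\ge0$ be bounded and continuous. By (4) and independence,
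$$\frac{E[\Psi(U);\,V_{h_n}(W)\le v_n+t]}{G_{h_n}(v_n)}$$
lies between the two numbers $E[\Psi(U)\,r_n(t-\frac12|U|^2\pm C_dh_n|U|)]$. Almost surely, $t-\frac12|U|^2$ is a continuity point of $r$. By dominated convergence, both numbers tend to
$$E\big[\Psi(U)\,r(t-\tfrac12|U|^2)\big].\tag{A2}$$

The variable $\frac12|U|^2$ has the gamma law with shape $j$. Taking $\Psi=1$ gives
$$p(t):=e^tg(t)=\int_{-\infty}^t\frac{(t-s)^{j-1}}{(j-1)!}\,e^sr(s)\,ds.\tag{A3}$$
For $j\ge3$, the Cauchy–Schwarz inequality yields $(p')^2\le\frac{j-1}{j-2}\,pp''$. Since $p$ does not depend on $j$, we obtain $(p')^2\le pp''$.

Thus $\log g$ is both convex and concave on $\{g>0\}$. As $g$ is continuous, this set is the whole line. The bound $g(t)\le e^{\theta t}$ then forces $g(t)=e^{\theta t}$. This proves the first assertion, and the convergence of slopes follows by concavity.

Differentiating (A3) $j$ times gives $r(t)=(1+\theta)^{d/2}e^{\theta t}$ almost everywhere. Hence (A2) equals $e^{\theta t}E\Psi(U/\sqrt{1+\theta})$. By (G4), applied to symmetric convex compact sets, the laws $\gamma(\,\cdot\mid V_{h_n}\le v_n+t)$ are tight. Their finite-dimensional limits have just been identified, so they converge to $\gamma_{1+\theta}$. This is (7) for $F=0$.

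For general $F$, partition a large ball into finitely many $\gamma_{1+\theta}$-continuity sets on which $F$ has small oscillation. On each set, apply the case $F=0$ at the levels $t+\inf F$ and $t+\sup F$. As the oscillation tends to zero, this gives the limit $e^{F}e^{\theta(t+F)}\gamma_{1+\theta}$ on the ball.

By (3) and (G4), the shell $\rho<\|x\|\le\rho+1$ contributes at most $Ce^{C\rho}\gamma(\|x\|>\rho)$, uniformly in $n$. These bounds are summable over integers $\rho$ by Fernique's theorem. This proves (7). ∎

### A.4. Proof of Lemma 3.5

We first prove two tail bounds. Write $V=V_h$, $G=G_h$ and $\theta=\theta_h(v)$.

Let $\ell\ne0$ have variance $s^2$, and let $b\ge4h\|\ell\|$. Put $u=bQ\ell/s^2$ and $A=\{V\le v+t,\ \ell\ge b\}$. By (A1), $V(x-u)\le V(x)-b^2/(4s^2)$ on $A$. Since $\ell\ge0$ on $A-u$, (G1) gives $\gamma(A)\le\gamma(A-u)$. So, by (3),
$$\gamma(V\le v+t,\ \ell\ge b)\le G(v)\exp\{\theta(t-b^2/4s^2)\}.\tag{A4}$$

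Now let $p\le K\|\cdot\|$ be a seminorm with $Ep(W)\le m$. We claim that, for an absolute constant $C$ and all $a\ge C(m+Kh)$,
$$\gamma(V\le v+t,\ p>a)\le2G(v)\exp\{\theta(t-a^2/128m^2)\}.\tag{A5}$$

Write $p=\sup_{\ell\in T}\ell$ with $T$ symmetric. Each $\ell\in T$ has norm at most $K$ and standard deviation at most $2m$. By (G3), $T$ has an $m/\sqrt\theta$-net $T_0$ with at most $e^{C_1\theta}$ elements. Let $p'$ be the supremum of $\ell-\ell'$ over pairs in $T$ at $L^2(\gamma)$-distance at most $m/\sqrt\theta$. Then $p'\le2p$ and $p\le\max_{T_0}\ell+p'$.

Apply (A4) with $b=a/2$ to each element of $T_0$. For $C$ large, the sum of these bounds is at most half the right side of (A5). By (G4), (G3) and (3),
$$\gamma(V\le v+t,\ p'>a/2)\le G(v)e^{\theta t}e^{-\theta a^2/32m^2}.$$
This proves (A5).

Since $I$ has compact sublevel sets, we can choose $c>0$ such that $I\ge I^*+5c$ at distance at least $\delta/2$ from $\mathcal M$. Fix $\eta\in(0,\delta/2)$ with $L\eta\le c/8$. From now on $h=h_n$, $v=v_n$, $G(v)=1/n$ and $\theta\to\infty$.

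*The second assertion.* We split the set in question into three parts.

1. On the shell $\rho<\|x\|\le\rho+1$, we have $F\le|F(0)|+L(\rho+1)$. Apply (A5) with $p=\|\cdot\|$ and sum over integers $\rho\ge\rho_0$. If $\rho_0$ is large, the total $\nu$-measure is $o(1/n)$.

2. On $\|x\|\le\rho_0$, the function $F$ is bounded, so $V\le v+t_0$ for a constant $t_0$. Apply (A5) with $p(x)=\|x-P_dx\|$ and $a=\eta$. If $d$ is large, $Ep(W)$ is so small that the part with $p>\eta$ has measure $o(1/n)$.

3. On the remainder, $u=P_dx$ is bounded and lies at distance at least $\delta/2$ from $\mathcal M$. By (4), for large $n$,
$$V(x-u)\le v+I^*+2c-I(u)+L\eta+o(1)\le v-2c .$$
By (5) and (3), this part has measure $O(G(v-c))=O(e^{-c\theta}/n)$.

*The first assertion.* For some $d$, there is a non-empty bounded open subset $O$ of $\operatorname{span}(e_1,\dots,e_d)$ on which $I<I^*+c/8$. Suppose that $U\in O$, $\|Z\|\le\eta$ and $V(Z)\le v+c/8$. Then (4) gives $(V-F)(W)\le v+I^*+c/2$ for large $n$.

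The function $F$ is bounded on this event. By independence, (G4) for the law of $Z$, and (5), the event has $\nu$-measure at least a positive constant times $G(v+c/16)$.

The slope at $v+c/16$ tends to infinity. Otherwise Lemma 3.4, applied at that level, would give a bounded subsequence of $\theta$. Hence (3) yields $nG(v+c/16)\to\infty$. ∎

### A.5. Proof of Lemma 4.2

Pass to a subsequence along which $\theta_{h_n'}(v_n)\to\theta'\in[0,\infty]$ and $h_n'-h_n$ has constant sign. By Lemma 3.4 with $F=0$, the law $\gamma(\,\cdot\mid V_{h_n}\le v_n)$ converges to $\gamma_{1+\theta}$. Likewise, $\gamma(\,\cdot\mid V_{h_n'}\le v_n)$ converges to $\gamma_{1+\theta'}$. When $\theta'=\infty$, this limit is the point mass at 0, by (A4) and the tightness given by (G4).

The two conditioning sets are nested and have comparable measure. Hence one limit is bounded by a multiple of the other. But $d^{-1}\sum_{i\le d}\ell_i^2\to1/\beta$ almost surely under $\gamma_\beta$, so different temperatures give mutually singular laws. Therefore $\theta'=\theta$. ∎

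### A.6. Proof of Lemma 5.3

Write $V=V_{h_n}$, $G=G_{h_n}$ and $\psi=\psi(h_n)$. Take $d\ge\psi/C$ resolved directions. Let $u$ denote the corresponding coordinates, and let $\nabla$ and $\Delta$ act on them.

For $\tau>0$, let $E_\tau$ be expectation under the law proportional to $e^{-\tau V}\gamma$. This law is a mixture of conditionings of $\gamma$ on symmetric convex sets, so (G4) gives $E_\tau|u|^2\le d$.

Put $y=E_\tau|\nabla V|^2$. Lemma 2.2(b) and integration by parts give
$$d/2\le E_\tau\Delta V=\tau y+E_\tau[u\cdot\nabla V]\le\tau y+\sqrt{dy}.$$
Hence $y\ge d/(16(1+\tau))$. Using Lemma 2.2(b) again,
$$\frac{\partial}{\partial\tau}\log Ee^{-\tau(V(W)-\psi)}=-E_\tau(V-\psi)\le-\frac y2\le-\frac{d}{32(1+\tau)}.$$
Integrating and applying Markov's inequality, we obtain
$$G(\psi+\psi/\tau)\le e^{\psi}(1+\tau)^{-d/32}.$$
Since $\log n=O(\psi)$ and $d\ge\psi/C$, there is a constant $\tau\ge1$ for which the right side is less than $1/n$ for large $n$. Thus $v_n>\psi+\psi/\tau$.

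Put $\delta=1/(4C\tau)$, where we may assume $C\ge1$. By convexity and (H5),
$$\psi((1-\delta)h_n)\le\psi+2\delta\,\psi(h_n/2)\le\psi+\psi/(2\tau).$$
Lemma 2.2(a) and repeated use of (H5) now give
$$G(\psi+\psi/2\tau)\ge e^{-\psi(\delta h_n)}\ge e^{-C'\psi}$$
for a constant $C'$. By (3), the left side is at most $e^{-\theta_n\psi/2\tau}$. Therefore $\theta_n\le2\tau C'$. ∎
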